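# Monotonicity in Loss Aversion for the Robust Newsvendor Problem: A Characterization under Backup Supply

Claude

*Autonomous unpublished manuscript*

**Abstract** When the demand distribution is known, a more loss-averse newsvendor orders less. We determine when this law survives distributional ambiguity. Demand is a nondecreasing function of a shock whose distribution lies in a convex, weakly compact set, and shortages are covered by a backup supplier at a cost below the selling price. Suppose that lower tails of the shock can have arbitrarily small positive worst-case probability. Then the law holds for all demand functions, purchase costs and profit targets if and only if the set has a stochastically smallest member. In that case the robust problem is a known-distribution problem. If the smallest positive tail probability is $\beta$, the conclusion holds up to an error of order $\beta\ln(1/\beta)$, and this order is sharp. Under a similar rare-event condition, the law for pairwise choices characterizes Choquet integrals among monotone criteria that commute with increasing affine maps. With lost sales the characterization fails. For that model, under mean and variance information, we find the largest order of any risk-averse expected utility maximizer whenever Scarf's order is positive. It is strictly larger than Scarf's order.

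**Keywords** Robust optimization · Newsvendor problem · Loss aversion · Comparative statics · Choquet integral

**Mathematics Subject Classification** 90B05 · 90C47 · 91B06

## 1 Introduction

A decision maker who fears losses more should expose less to them. For the loss aversion of Kahneman and Tversky [1], the newsvendor problem gives this idea a precise form. Schweitzer and Cachon [2] showed that the optimal order decreases in the loss aversion level. Eeckhoudt, Gollier and Schlesinger [3] proved the same for risk aversion in general, in a model that allows a second, more expensive order after demand is seen. These results hold for every demand distribution, provided that it is known.

The robust approach of Scarf [4] and Gallego and Moon [5] replaces the known distribution by a set and maximizes against its worst member. Yu, Zhai and Chen [6] added loss aversion to Scarf's mean–variance model, solved it in closed form, and asked whether missing information changes the effect of loss aversion. In most of their experiments it does not. In one of them, however, the order first rises with the loss aversion level.

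Related exceptions have appeared elsewhere. Han, Du and Zuluaga [7] found them for a mean–standard deviation objective. Li, Mao and Valimoradi [8] solved Scarf's problem for coherent distortion functionals and found increasing orders at low cost-to-price ratios. Li et al. [9] describe worst cases when a utility and a distortion are combined. All of this work concerns moment information. In portfolio theory, Gollier [10] and Cherbonnier and Gollier [11] showed that the expected effects of ambiguity aversion and of wealth can fail, and gave sufficient conditions for them.

None of these results says whether the exception in [6] is a defect of Scarf's set, which a better ambiguity set would remove. This leaves the following question:

> For which ambiguity sets does a more loss-averse newsvendor always order less?

One sufficient condition is immediate. If the set has a stochastically smallest member, that member is the worst case for every order and every utility, and the classical result applies. Our main theorem shows that this trivial condition is also necessary. It assumes backup supply below the selling price and the presence of rare low-demand events, and "always" ranges over all nondecreasing demand functions of the uncertain shock, all purchase costs and all profit targets. Only the two-piece linear utility of [6] is needed. Consequently, moment sets, Wasserstein balls and the usual divergence balls on the line all violate the law. We also give a quantitative version of sharp order, and we extend the theorem to criteria that are not worst-case expectations.

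The closest work in spirit is Whitmeyer [12], who infers preferences from comparative statics under known probabilities; see also Schlee [13]. Whitmeyer obtains Yaari's dual utility by requiring monotone responses to all comonotone payoff changes with increasing differences. Here the payoffs do not change at all. Only the loss aversion coefficient moves, and we show that this alone does not force linearity without rare events.

Finally, we return to the lost-sales model of [6]. There we determine exactly how far above Scarf's order a concave utility can push the robust order.

Section 2 formulates the model, and Sect. 3 states the results. Section 4 gives numerical examples, and Sect. 5 concludes. The proofs are in the appendices.

## 2 Robust Newsvendor Model with Loss Aversion and Backup Supply

The newsvendor orders $q\ge0$ units at unit cost $c$, sells at price $p$ and salvages leftovers at $s$. Excess demand is met by a backup supplier at unit cost $\hat c$, where $s<c<\hat c\le p$, as in [3]. For demand $D$, the profit is
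$$\pi(q,D)=(p-c)q-(p-s)(q-D)_++(p-\hat c)(D-q)_+ .$$
The case $\hat c=p$ is the lost-sales model. We regard $s,\hat c,p$ as fixed and put $k:=(c-s)/(\hat c-s)\in(0,1)$. For $D\ne q$,
$$\partial_q\pi(q,D)=(\hat c-s)\,(\mathbf 1_{\{D>q\}}-k). \tag{1}$$

Demand is $D=d(Z)$, where $Z$ is a real shock and $d\ge0$ is nondecreasing. The distribution function of $Z$ belongs to a nonempty, convex, weakly compact set $\mathcal F$, the *ambiguity set*. Profit is compared with a target $w$ through the utility
$$u_\lambda(x)=\min\{x,\lambda x\},\qquad\lambda\ge1 .$$
The newsvendor solves
$$\max_{q\ge0}\;U_\lambda(q),\qquad U_\lambda(q):=\inf_{F\in\mathcal F}E_F\big[u_\lambda(\pi(q,d(Z))-w)\big]. \tag{M}$$
The function $U_\lambda$ is concave. For a general utility $u$ of profit, we denote the objective by $U_u$.

**Definition 2.1** An *instance* consists of a cost $c\in(s,\hat c)$, a target $w\ge0$, and a nondecreasing, left-continuous $d\ge0$ with finitely many values. The set $\mathcal F$ *admits a reversal* if, for some instance and some $1\le\lambda<\lambda'$, every optimal order at $\lambda'$ is strictly larger than every optimal order at $\lambda$.

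Define
$$\bar F(z):=\sup_{F\in\mathcal F}F(z),\qquad \beta:=\inf\{\bar F(z):\bar F(z)>0\}.$$
The set $\mathcal F$ has a stochastically smallest member exactly when $\bar F\in\mathcal F$. The condition $\beta=0$ says that there are arbitrarily rare, but possible, lower tails. It holds if $\bar F$ is continuous. By tightness, it also holds if the supports have no common lower bound.

*Remark 2.1* The model of [6] has $\hat c=p$, $w=0$ and $D=Z\ge0$, with known mean and variance. For a divergence ball around a continuous distribution, varying $d$ amounts to varying the nominal demand distribution at a fixed radius.

## 3 The Effect of Loss Aversion on the Optimal Order

### 3.1 Ambiguity Sets

**Theorem 3.1** *Let $\hat c<p$ and $\beta=0$. The following statements are equivalent.*

(i) *$\mathcal F$ admits no reversal.*

(ii) *$\mathcal F$ has a stochastically smallest member.*

(iii) *For every bounded nondecreasing $d\ge0$, every $c$, every strictly increasing $u$, and every $v=\psi\circ u$ with $\psi:\mathbb R\to\mathbb R$ concave and strictly increasing,*
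$$q<q'\ \text{ and }\ U_u(q)\ge U_u(q')\quad\Longrightarrow\quad U_v(q)\ge U_v(q').$$

The implication from (ii) to (iii) is the classical single-crossing argument [14, 15]. The new part is that (i) implies (ii). It is the case $\beta=0$ of the next theorem. Put
$$\Delta(\beta):=\beta\,\big(5+2\ln(1/\beta)\big),\qquad \Delta(0):=0 .$$

**Theorem 3.2** *Let $\hat c<p$.*

(a) *If $\mathcal F$ admits no reversal, then some $F\in\mathcal F$ satisfies $\sup_z[\bar F(z)-F(z)]\le\Delta(\beta)$.*

(b) *For every $\beta\in(0,1/4]$ there is an ambiguity set on four points, with this value of $\beta$, that admits no reversal and all of whose members satisfy*
$$\sup_z[\bar F(z)-F(z)]\ge\frac\beta8\ln\frac1{2\beta}.$$

Theorems 3.1 and 3.2 are proved in Appendix 2, using the estimates of Appendix 1.

The proof combines two kinds of instances. In the first, only a rare event yields a loss. Raising $\lambda$ then has a small direct effect on the marginal value of stock, so the worst case must not move much weight away from other bad events. By symmetry of mixed derivatives, the weight of the rare event must in turn be insensitive to the losses on those events. In the second kind, the order lies just above the demand on the rare event. This transfers the insensitivity from the rare event to every larger one.

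**Corollary 3.1** *Let $\hat c<p$. Each of the following sets admits a reversal.*

(a) *Any ambiguity set with $\beta=0$ and at least two members, all with the same finite mean. An example is the set of distributions on $\mathbb R$ with mean $\mu$ and variance at most $\sigma^2>0$.*

(b) *Any Wasserstein ball on $\mathbb R$ of order $\gamma\in[1,\infty)$ and radius $\delta>0$, around a distribution with a finite $\gamma$th moment.*

(c) *Any ball $\{F\ll F_0:\int\phi(dF/dF_0)\,dF_0\le\delta\}$ with $\delta>0$ and $F_0$ continuous, where $\phi:[0,\infty)\to\mathbb R$ is continuous and strictly convex, $\phi(1)=0$, and $\phi(x)/x\to\infty$.*

### 3.2 Other Decision Criteria

One might try to restore the law by abandoning the worst case. Let $\Omega$ be a set, and let $\mathcal A$ be a family of subsets containing $\emptyset$ and $\Omega$. Let $\mathcal X$ consist of the finite-valued functions $f$ with $\{f\le t\}\in\mathcal A$ for all $t$. A *criterion* is a monotone map $I:\mathcal X\to\mathbb R$ with
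$$I(af+b)=aI(f)+b\qquad(a\ge0,\ b\in\mathbb R).$$
These are the functionals of invariant biseparable preferences [16]. They include maxmin and $\alpha$-maxmin expectations and, up to sign, all coherent risk measures.

Put $\nu(A):=-I(-\mathbf 1_A)$. The criterion is a *Choquet integral* [17] if every $f\in\mathcal X$, with values $y_0<\dots<y_{m+1}$, satisfies
$$I(f)=y_{m+1}-\sum_{j=0}^m(y_{j+1}-y_j)\,\nu(\{f\le y_j\}).$$

An instance now has any nonnegative $D\in\mathcal X$ as its demand, and $U_\lambda(q)=I(u_\lambda(\pi(q,D)-w))$. A *pairwise reversal* is an instance with $q<q'$ and $\lambda<\lambda'$ such that
$$U_\lambda(q)>U_\lambda(q'),\qquad U_{\lambda'}(q)<U_{\lambda'}(q').$$

**Theorem 3.3** *Let $\hat c<p$. Suppose that every $A\in\mathcal A$ with $\nu(A)>0$ contains members of $\mathcal A$ on which $\nu$ is positive and arbitrarily small. Then $I$ admits no pairwise reversal if and only if it is a Choquet integral. If $I$ is an infimum of expectations and is not a Choquet integral, it admits a reversal of the optimal orders.*

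The proof is in Appendix 3.

For example, take a law-invariant, positively homogeneous monetary risk measure on an atomless space, whose values on indicators can be positive and arbitrarily small. It obeys the pairwise law exactly when it is a distortion risk measure on finite-valued losses. Thus CVaR obeys it, while expectiles other than the mean do not.

*Remark 3.1* Positive homogeneity matters. With a Kullback–Leibler *penalty* [18], orders are ranked by expected utility with $-\exp(-\theta u_\lambda)$, for a fixed $\theta>0$. This utility becomes more concave as $\lambda$ grows, so no reversal occurs. The corresponding *constraint* admits one, by Corollary 3.1.

### 3.3 Lost Sales

Backup supply cannot be dropped from Theorem 3.1, although the most common divergence balls fail without it as well.

**Proposition 3.1** *Let $\hat c=p$.*

(a) *Some ambiguity set with $\beta=0$ admits no reversal and has no stochastically smallest member.*

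(b) *Every Kullback–Leibler or Pearson $\chi^2$ ball of positive radius around a continuous distribution admits a reversal.*

Now consider the setting of [6]. Demand itself is nonnegative, with mean $\mu>0$ and variance $\sigma^2>0$. Put $r:=(c-s)/(p-c)$. When $r<\mu^2/\sigma^2$, Scarf's order is
$$q^S=\mu+\frac{\sigma(1-r)}{2\sqrt r}>0 .$$
Define
$$Q(t):=\mu+\sigma t\Big[1-\frac r2(1+t^2)\Big],\qquad t^*:=\max\Big\{\frac\sigma\mu,\ \sqrt{\frac{(2-r)_+}{3r}}\Big\}.$$

**Theorem 3.4** *Let $\hat c=p$ and $r<\mu^2/\sigma^2$. Over all concave, strictly increasing $u:\mathbb R\to\mathbb R$, the largest robust optimal order is exactly $Q(t^*)$, and $Q(t^*)>q^S$.*

*More precisely, for each $t\in[\sigma/\mu,1/\sqrt r)$, the order $Q(t)$ is optimal for $u_\lambda(\cdot-w)$ with $\lambda=1/(rt^2)$ and a suitable real $w$. It is the only optimal order if $t>\sigma/\mu$.*

When the second term in $t^*$ is the larger one,
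$$Q(t^*)=\mu+\sigma\sqrt{\frac{(2-r)^3}{27r}},\qquad \lambda=\frac3{2-r}.$$
Thus over-ordering occurs at every cost ratio with a positive Scarf order. Loss-averse utilities, with a free target, are extremal among all concave utilities. The proofs of this subsection are in Appendix 4.

## 4 Numerical Examples

Table 1 evaluates Theorem 3.4 for the two parameter settings used in [6]. The last two columns describe the utility that attains the bound.

**Table 1** The largest risk-averse order

| No. | $c$ | $p$ | $s$ | $\mu$ | $\sigma$ | $q^S$ | $Q(t^*)$ | $\lambda$ | $w$ |
|---|---|---|---|---|---|---|---|---|---|
| I | 35.1 | 50.3 | 25.0 | 900 | 122 | 925.1 | 944.5 | 2.25 | 11207 |
| II | 28.0 | 32.0 | 15.1 | 1200 | 170 | 1094.7 | 1184.5 | 15.45 | −5606 |

In setting I, a moderate loss aversion level raises the safety stock from 25 to 44 units. In setting II, loss aversion removes about 85% of Scarf's reduction below the mean. Under any single known distribution, neither utility would raise the order.

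## 5 Conclusions

Our findings are as follows.

1. With backup supply and rare events, the order is monotone in loss aversion in every instance only if the ambiguity set can be replaced by one distribution. The exception observed in [6] is therefore not a peculiarity of moment information.
2. If lower tails have worst-case probability zero or at least $\beta$, such a replacement is possible with error $O(\beta\ln(1/\beta))$ as $\beta\to0$. This order cannot be improved.
3. With backup supply and rare events, pairwise monotonicity singles out Choquet integrals among the criteria of Sect. 3.2.
4. In Scarf's lost-sales model with a positive Scarf order, the largest risk-averse order has a closed form and is attained by a loss-averse utility.

Two limitations remain. Theorems 3.1–3.3 produce a reversal in some instance, possibly with a large $\lambda$, and do not say how often reversals occur. We have also not characterized the reversal-free sets under lost sales.

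## Appendix 1

We work with a criterion $I$ as in Sect. 3.2. Model (M) is the case in which $\mathcal A$ consists of $\emptyset$, $\mathbb R$ and the half-lines $(-\infty,z]$, with $\nu((-\infty,z])=\bar F(z)$. Throughout this appendix we assume:

**(H)** *Either $I$ admits no pairwise reversal, or $I$ is an infimum of expectations and admits no reversal.*

Fix a chain $A_0\subseteq\dots\subseteq A_m$ in $\mathcal A$, with repetitions allowed. Put $A_{-1}=\emptyset$, $A_{m+1}=\Omega$, $b_j:=\nu(A_j)$, and
$$L(\eta):=-I\Big(-\sum_{j=0}^m\eta_j\mathbf 1_{A_j}\Big),\qquad\eta\in\mathbb R_+^{m+1}.$$
If $f=y_j$ on $A_j\setminus A_{j-1}$, with gaps $\eta_j=y_{j+1}-y_j\ge0$, then $I(f)=y_{m+1}-L(\eta)$.

The function $L$ is nondecreasing, Lipschitz and positively homogeneous. On the $j$th axis it equals $b_j\eta_j$. At points of differentiability in the open orthant, write $a_j=\partial_jL$. These derivatives are homogeneous of degree zero, and monotonicity of $I$ gives
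$$0=:a_{-1}\le a_0\le\dots\le a_m\le a_{m+1}:=1 .$$

**Lemma A.1** *Let $0\le l\le m$, $\theta>1$ and $\eta'=(\theta\eta_0,\dots,\theta\eta_l,\eta_{l+1},\dots,\eta_m)$, where all $\eta_j>0$. Suppose that $L$ is differentiable at $\eta$ and $\eta'$, with gradients $a$ and $a'$. If $\hat c<p$, then*
$$a_i\le a_i'+(\theta-1)a_l'\qquad(l<i\le m), \tag{2}$$
$$a_i\,a_n'\le a_i'\,a_n\qquad(0\le i\le l,\ n\in\{l,l+1\}). \tag{3}$$
*If $\hat c=p$, then (2) still holds for $i=m$.*

*Proof* Let $y_0<\dots<y_{m+1}$ have gaps $\eta$ and $y_{l+1}=0$. Fix $\lambda\ge1$. Put $x_j=y_j/\lambda$ for $j\le l$, and $x_j=y_j$ otherwise. Then the numbers $u_\lambda(x_j)$ have gaps $\eta$, and the numbers $u_{\theta\lambda}(x_j)$ have gaps $\eta'$.

Fix $0\le i\le m$ and any cost $c$. Choose $x^*\in(x_i,x_{i+1})$ and set $w=(p-c)q-x^*$. Let the demand on $A_j\setminus A_{j-1}$ be
$$d_j=q+\frac{x_j-x^*}{p-s}\quad(j\le i),\qquad d_j=q+\frac{x_j-x^*}{p-\hat c}\quad(j>i).$$
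If $\hat c=p$ and $i=m$, take instead $x^*=x_{m+1}$ and $d_{m+1}=q+1$. For large $q$ this is an instance, with $d_i<q<d_{i+1}$ and $\pi(q,d_j)-w=x_j$.

Keep the instance fixed and move the order slightly. In one direction $x_{l+1}$ becomes a gain, and in the other it becomes a loss. So by choosing the direction we can make the last losing index $n$ equal to either $l$ or $l+1$. By (1), the one-sided derivative of $U_\lambda$ on that side is $(\hat c-s)W(1-k-\kappa)$, where
$$W=1+(\lambda-1)a_n,\qquad\kappa=\frac{a_i+(\lambda-1)a_{\min\{i,n\}}}{W}\in[0,1]. \tag{4}$$
Define $\kappa'$ in the same way from $\theta\lambda$ and $a'$. Neither number depends on $c$.

Suppose that $\kappa'<\kappa$, and choose $c$ so that $\kappa'<1-k<\kappa$. On the same side of $q$, the derivative of $U_\lambda$ is then negative and that of $U_{\theta\lambda}$ is positive. This gives a pairwise reversal. If both functions are concave, it also puts every maximizer of $U_\lambda$ strictly below every maximizer of $U_{\theta\lambda}$. Hence (H) implies $\kappa\le\kappa'$.

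Taking $\lambda=1$ and $n=l<i$ gives (2). For $i\le l$, the inequality reads
$$a_i\,[1+(\theta\lambda-1)a_n']\le\theta a_i'\,[1+(\lambda-1)a_n].$$
Dividing by $\theta\lambda$ and letting $\lambda\to\infty$ gives (3). □

Write $\eta=(\eta_0,\xi)$, $|\xi|=\eta_1+\dots+\eta_m$, and $L_2(\eta_0,\eta_1):=L(\eta_0,\eta_1,0,\dots,0)$. Define
$$R(\eta):=\frac{|\xi|^2}{\eta_0}+b_0\sum_{j=1}^m\eta_j\Big(1+\ln\frac{\eta_0}{\eta_j}\Big).$$

**Lemma A.2** *Let $\hat c<p$, $m\ge1$ and $b_0>0$. Then*
$$L_2(\eta_0,\eta_1)\ge b_0\eta_0+b_1\eta_1-b_0\eta_1\Big(1+\ln\frac{\eta_0}{\eta_1}\Big)\qquad(0<\eta_1\le\eta_0), \tag{5}$$
$$a_1(\eta)\ge e^{-|\xi|/\eta_0}\,\partial_1L_2(\eta_0,\eta_1)\qquad\text{for a.e. }\eta, \tag{6}$$
$$L(\eta)\ge\sum_{j=0}^mb_j\eta_j-R(\eta)\qquad(0<\eta_j\le\eta_0\text{ for all }j). \tag{7}$$
*Inequality (5) also holds when $\hat c=p$.*

*Proof* *Step 1: the weight of the lowest event.* For fixed $\theta$, inequality (2) with $l=0$ holds for almost every $\eta$. Divide it by $\theta-1$ and let $\theta\downarrow1$. In the sense of distributions on the open orthant, we obtain
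$$\eta_0\,\partial_0a_i+a_0\ge0\qquad(1\le i\le m).$$
Distributional derivatives commute, so $\partial_0a_i=\partial_ia_0$. Therefore
$$\partial_i\big(e^{|\xi|/\eta_0}a_0\big)\ge0\qquad(1\le i\le m).$$
Mollify this function and pass to the limit at Lebesgue points. For fixed $\tau_1,\dots,\tau_m\in(0,1]$, it follows that
$$a_0(\eta)\ge e^{-|\xi|/\eta_0}\,a_0(\eta_0,\tau_1\eta_1,\dots,\tau_m\eta_m)\qquad\text{a.e.} \tag{8}$$
As $\tau\downarrow0$, the function $L(\eta_0,\tau\xi)$ tends to $b_0\eta_0$ locally uniformly. Hence $a_0(\eta_0,\tau\xi)\to b_0$ as a distribution, and
$$a_0(\eta)\ge b_0\,e^{-|\xi|/\eta_0}>0\qquad\text{a.e.} \tag{9}$$

Apply (9) to the chain $A_0\subseteq A_1$ and integrate in the first variable. Using continuity of $L_2$, we get, for all $0<\eta_1\le\eta_0$,
$$L_2(\eta_0,\eta_1)-b_1\eta_1\ge b_0\int_0^{\eta_0}e^{-\eta_1/x}\,dx\ge b_0\eta_0-b_0\int_0^{\eta_0}\min\{1,\eta_1/x\}\,dx .$$
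This is (5). It used (2) only with $i=m=1$, so it is also valid when $\hat c=p$.

*Step 2: transfer to the next event.* For $m=1$, (6) is trivial. Let $m\ge2$ and $\tau\in(0,1)$, and let $a'$ be the gradient at $(\eta_0,\eta_1,\tau\eta_2,\dots,\tau\eta_m)$. By homogeneity, (3) applies with $l=n=1$, $i=0$ and $\theta=1/\tau$. It gives $a_0a_1'\le a_0'a_1$.

Almost everywhere, $a_0'>0$ by (9), and $a_0\ge e^{-|\xi|/\eta_0}a_0'$ by (8). Thus $a_1\ge e^{-|\xi|/\eta_0}a_1'$. As $\tau\downarrow0$, we have $a_1'\to\partial_1L_2$ as a distribution. This proves (6).

*Step 3: removing the events one at a time.* Put $X=L_2(\eta_0,\eta_1)-b_0\eta_0\in[0,\eta_1]$. Integrating (6) in $\eta_1$ and using continuity gives
$$L(\eta)-L(\eta_0,0,\eta_2,\dots,\eta_m)\ge e^{-|\xi|/\eta_0}X\ge X-\frac{\eta_1|\xi|}{\eta_0}.$$
Bound $X$ from below by (5). The subtracted term on the left is the function $L$ of the chain with $A_1$ deleted, so we can repeat the argument for $A_2,\dots,A_m$. The process ends at $L(\eta_0,0)=b_0\eta_0$. Adding the inequalities gives (7). □

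## Appendix 2

*Proof of Theorem 3.2(a)* Choose $z_0$ with $b_0:=\bar F(z_0)>0$, and let $m=\lceil1/b_0\rceil\le2/b_0$. For $z_0\le z_1\le\dots\le z_m$, take $A_j=(-\infty,z_j]$. Here $L(\eta)=\sup_F\sum_j\eta_jF(z_j)$, so
$$L(\eta_0,\xi)\le b_0\eta_0+L(0,\xi).$$
Inequality (7), with $\eta_0=m$ and $\eta_1=\dots=\eta_m=1/m$, now yields
$$\inf_{F\in\mathcal F}\frac1m\sum_{j=1}^m[\bar F(z_j)-F(z_j)]\le\frac1m+b_0(1+2\ln m).$$

Let $S\subset[z_0,\infty)$ be finite, let $\omega$ be a probability measure on $S$, and let $z_j$ be its $(j/m)$-quantile. Every nondecreasing $H$ with values in $[0,1]$ satisfies
$$0\le\frac1m\sum_{j=1}^mH(z_j)-\int H\,d\omega\le\frac1m .$$
Consequently,
$$\inf_{F\in\mathcal F}\int(\bar F-F)\,d\omega\le\frac2m+b_0(1+2\ln m)\le\Delta(b_0).$$
Since $\mathcal F$ is convex, the finite-dimensional minimax theorem gives
$$\inf_{F\in\mathcal F}\max_{z\in S}\,[\bar F(z)-F(z)]\le\Delta(b_0).$$
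For $z<z_0$ we have $\bar F(z)-F(z)\le b_0\le\Delta(b_0)$, so this bound holds for every finite $S\subset\mathbb R$. Letting $b_0\to\beta$ replaces it by $\Delta(\beta)$.

The map $F\mapsto F(z)$ is weakly upper semicontinuous. Hence the sets
$$\{F\in\mathcal F:F(z)\ge\bar F(z)-\Delta(\beta)-\varepsilon\},\qquad z\in\mathbb R,\ \varepsilon>0,$$
are closed. We have shown that they have the finite intersection property. By compactness they have a common member. □

*Proof of Theorem 3.1* Theorem 3.2(a) shows that (i) implies (ii).

Assume (ii). Then $\bar F$ minimizes the expectation of every bounded nondecreasing function. For $q<q'$, the difference $\pi(q',D)-\pi(q,D)$ is nondecreasing in $D$ and vanishes at some $D^*\in(q,q')$. Put
$$y=u(\pi(q,D)),\qquad y'=u(\pi(q',D)),\qquad y^*=u(\pi(q,D^*)).$$
For each $D$, either $y'\le y\le y^*$ or $y^*\le y\le y'$. Let $\gamma>0$ be a supergradient of $\psi$ at $y^*$. In both cases $\psi(y')-\psi(y)\le\gamma(y'-y)$. Taking expectations gives
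$$U_v(q')-U_v(q)\le\gamma\,[U_u(q')-U_u(q)], \tag{10}$$
which proves (iii).

Assume (iii), and note that $u_{\lambda'}=u_{\lambda'/\lambda}\circ u_\lambda$. If $q$ is optimal at $\lambda$ and $q'>q$ is optimal at $\lambda'$, then $q$ is also optimal at $\lambda'$. This proves (i). □

*Proof of Theorem 3.2(b)* Put $\varepsilon=\beta/4$. For $\rho\in[2\beta,1]$, define
$$B(\rho)=\frac14-\varepsilon\Big(\frac1\rho-1\Big)\in\Big[\frac18,\frac14\Big],\qquad C(\rho)=\frac12-\varepsilon\ln\frac\rho{2\beta}\in\Big[\frac14,\frac12\Big].$$
Let $F_\rho$ be the distribution on $\{0,1,2,3\}$ whose cumulative probabilities at $0,1,2$ are
$$(a_0,a_1,a_2)=(4\beta B,\ B,\ C).$$
Let $\mathcal F$ be the convex hull of these distributions. It is compact, and $\bar F(0)=\beta$.

For utility gaps $\eta$, a worst case maximizes $(4\beta\eta_0+\eta_1)B+\eta_2C$. Differentiation shows that we can take $\rho$ to be the projection of $(4\beta\eta_0+\eta_1)/\eta_2$ onto $[2\beta,1]$, with $\rho=1$ if $\eta_2=0$. In particular, every $F\in\mathcal F$ satisfies
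$$F(1)+F(2)\le B(1)+C(1)=\bar F(1)+\bar F(2)-\varepsilon\ln\frac1{2\beta}.$$
This is the required lower bound.

Suppose that there is a reversal between $\lambda_1<\lambda_2$. By concavity, there is an order $q$ with $U'_{\lambda_1}(q)<0<U'_{\lambda_2}(q)$. We may choose it so that it equals no demand value and no profit equals $w$. These derivatives can be computed with the worst case held fixed, because its expected utility majorizes $U_\lambda$ and touches it at $q$. So they have the sign of $1-k-\kappa_i$, with $\kappa_i$ as in (4). Here $i$ is the last state with demand below $q$, and $n$ is the last losing state. It suffices to show that $\kappa_i$ is nondecreasing in $\lambda$ at this fixed $q$.

If $i$ or $n$ belongs to $\{-1,3\}$, then $\kappa_i$ is constant. Otherwise, let a dot denote $d/d\ln\lambda$. Each gap is affine in $\lambda$ with nonnegative coefficients. Moreover, either $\eta_2$ is constant, or $\eta_0$ and $\eta_1$ are proportional to $\lambda$. Hence $0\le\dot\rho\le\rho$ almost everywhere, and
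$$\dot a_0\ge0,\qquad\dot a_1\ge0,\qquad-\varepsilon\le\dot a_2\le0 .$$
There are three cases.

- If $i=n$, then $\kappa_n/(1-\kappa_n)=\lambda a_n/(1-a_n)$. This is nondecreasing, since $\varepsilon\le a_2(1-a_2)$.
- If $i<n$, then $\kappa_i=\kappa_n\,(a_i/a_n)$, and both factors are nondecreasing.
- If $i>n$, then $n\le1$ and $1-\kappa_i=(1-a_i)/W$. This is nonincreasing, because
$$\frac{\dot W}W\ge\frac{\lambda a_n}W\ge a_n\ge2\varepsilon\ge\frac{-\dot a_i}{1-a_i}.$$

Thus no reversal exists. □

*Proof of Corollary 3.1* The named sets are convex and weakly compact. For (c), this follows from uniform integrability of the densities and lower semicontinuity of the divergence. We check that $\beta=0$ and $\bar F\notin\mathcal F$.

(a) Two stochastically ordered distributions with the same finite mean coincide. In the example, the supports have no common lower bound.

(b) Let $Q_0$ be the quantile function of the center. For $v\in(0,1)$, the quantile function $Q_0-\delta v^{-1/\gamma}\mathbf 1_{(0,v]}$ defines a member of the ball. Thus $\beta=0$. A smallest member would have quantile at most $Q_0(v)-\delta v^{-1/\gamma}$ at every $v$. Its distance from the center would be infinite, since $\int_0^1dv/v=\infty$.

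(c) We have $\bar F\ge F_0$, and uniform integrability gives $\bar F(z)\to0$ as $F_0(z)\to0$. So $\beta=0$. Choose $z_1<z_2$ with $0<F_0(z_1)<F_0(z_2)$ and $\bar F(z_2)<1$.

A maximizer of $F(z_i)$ has divergence exactly $\delta$. Otherwise we could improve it by mixing in $F_0$ conditioned on $Z\le z_i$. By strict convexity and Jensen's inequality, its density is therefore constant on each side of $z_i$. A common maximizer for $z_1$ and $z_2$ would have constant density, hence divergence zero. This is a contradiction. □

## Appendix 3

*Proof of Theorem 3.3* On the nondecreasing functions of a fixed $D$, a Choquet integral is the expectation under one distribution. This is Quiggin's correspondence principle [19]. Hence (10) excludes pairwise reversals.

Conversely, assume (H). Both remaining claims follow if we show that $L(\eta)=\sum_jb_j\eta_j$ for every chain.

*Upper bound.* Let $m\ge1$ and $h(t)=L(\eta_0,\dots,\eta_{m-1},t)$. For almost every choice of the first $m$ coordinates, $L$ is differentiable at almost every $t$. Take two such values $t'<t$.

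Apply (3) with $l=m-1$, $n=m$ and $\theta=t/t'$. Multiply by $\eta_i$, sum over $i<m$, and use Euler's identity. This gives
$$[h(t)-th'(t)]\,h'(t')\le[h(t')-t'h'(t')]\,h'(t).$$
Equivalently,
$$h(t)\,h'(t')\le h'(t)\,\ell(t),\qquad\ell(t):=h(t')+(t-t')h'(t').$$
If $h'(t')>0$, then $\ell>0$ on $[t',\infty)$, and the inequality says that $h/\ell$ is nondecreasing there. So $h\ge\ell$, and then $h'(t)\ge h'(t')$. The last inequality is trivial if $h'(t')=0$.

Thus $h$ is convex. By continuity, $L$ is convex in its last coordinate for all values of the others. Since $h(t)/t\to b_m$ as $t\to\infty$, we have $h(t)\le h(0)+b_mt$. Induction on $m$ gives
$$L(\eta)\le\sum_jb_j\eta_j. \tag{11}$$

*Lower bound.* Take a chain $A_1\subseteq\dots\subseteq A_m$ with positive gaps $\xi=(\eta_1,\dots,\eta_m)$, and put $V=\sum_{j\ge1}b_j\eta_j$. By monotonicity we may delete the events with $b_j=0$, so assume $b_1>0$. Fix $T>|\xi|$ and add an event $A_0\subseteq A_1$ with small $b_0>0$. We must show that $L(0,\xi)\ge V$. Note that $L(0,\xi)$ does not depend on $A_0$.

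With $R=R(T,\xi)$, inequalities (7) and (11) give
$$L(T,\xi)\ge V-R,\qquad L(2T,\xi)-L(T,\xi)\le b_0T+R. \tag{12}$$
Since $L_2$ is convex in its last coordinate,
$$\partial_1L_2(x',\eta_1)\ge\frac{L_2(x',\eta_1)-b_0x'}{\eta_1}.$$
By (5) and (6), for almost every $\xi$ with $|\xi|<T$ and almost every $x'\in(T,2T)$,
$$a_1(x',\xi)\ge\gamma:=e^{-1}\Big[b_1-b_0\Big(1+\ln\frac{2T}{\eta_1}\Big)\Big].$$
For $x<x'$, inequality (3) with $l=i=0$ and $n=1$ gives
$$a_0(x,\xi)\,a_1(x',\xi)\le a_0(x',\xi).$$
Integrate over $x\in(0,T)$ and $x'\in(T,2T)$ to obtain
$$\gamma\,[L(T,\xi)-L(0,\xi)]\le L(2T,\xi)-L(T,\xi).$$
By continuity this holds for our given $\xi$. For small $b_0$ we have $\gamma>0$, and (12) yields
$$L(0,\xi)\ge V-R-\frac{b_0T+R}\gamma .$$
Letting $b_0\to0$ gives $L(0,\xi)\ge V-(1+e/b_1)|\xi|^2/T$. Now let $T\to\infty$. □

## Appendix 4

*Proof of Proposition 3.1* (a) Use the functions $B$ and $C$ of Appendix 2 with $\varepsilon=1/16$ and $\rho\in[1/2,1]$. Let $G_\rho$ spread mass $1/8$ uniformly on $[-1,0]$ and put the remaining mass on $\{1,2,3\}$, with $G_\rho(1)=B(\rho)$ and $G_\rho(2)=C(\rho)$. The convex hull has $\beta=0$. It has no smallest member, because $B$ and $C$ are maximized at different points.

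As in Appendix 2, it suffices to show that $\kappa$ in (4) is nondecreasing in $\lambda$. This is immediate from (4) when the worst-case $\rho$ does not depend on $\lambda$.

The worst-case $\rho$ is the projection of $\eta_1/\eta_2$, where $\eta_j$ is the utility gap between states $j$ and $j+1$. It can vary only if state 1 loses, state 3 gains and $\eta_2>0$. With lost sales, $\eta_2>0$ forces $d(2)<q$. Hence $i\in\{2,3\}$ and $n\in\{1,2\}$. The earlier computation covers these cases, since $a_n\ge1/8=2\varepsilon$.

(b) Here $\phi(x)=x\ln x-x+1$ or $\phi(x)=(x-1)^2$. Suppose that there is no reversal. Fix $z_1$ with $0<F_0(z_1)<1$, so that $b_1=\bar F(z_1)>F_0(z_1)$. Let $z_0$ vary so that $p_0:=F_0(z_0)\downarrow0$.

Then $b_0=\bar F(z_0)\to0$. The density maximizing $F(z_0)$ has two values and divergence $\delta$, so $p_0\phi(b_0/p_0)\to\delta$. In particular, $b_0/p_0\to\infty$.

By (5) with $\eta_0=1/b_0$ and $\eta_1=1$, there are members $F$ of the ball with
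$$F(z_0)/b_0\to1,\qquad F(z_1)\to b_1 .$$
For both choices of $\phi$, the first limit implies $p_0\phi(F(z_0)/p_0)\to\delta$. By Jensen's inequality, the event $\{Z\le z_0\}$ then uses the whole divergence budget in the limit. As $\phi\ge0$, the contribution of $\{Z>z_1\}$ tends to zero. Jensen's inequality now forces $F(z_1)\to F_0(z_1)$, a contradiction. □

*Proof of Theorem 3.4* After rescaling the argument of $u$, we may take $p-s=1$. Then $r=k/(1-k)$, and the utility at demand $x$ is
$$f(x)=u(\min\{x,q\}-kq).$$
The function $Q$ is strictly concave on $(0,\infty)$, with $Q(1/\sqrt r)=q^S$ and $Q'(1/\sqrt r)<0$. Its maximizer on $[\sigma/\mu,\infty)$ is $t^*<1/\sqrt r$. Hence $Q(t^*)>q^S$.

*Upper bound.* We use quadratic minorants, as in [4, 6, 20]. For a bounded continuous integrand, the dual of a moment problem is attained without a gap when the moment vector is interior [21]. This is the case here, since $\mu,\sigma>0$. So for each order there is a quadratic $g(x)=y_0+y_1x+y_2x^2$ with $g\le f$ on $\mathbb R_+$ and
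$$y_0+y_1\mu+y_2(\mu^2+\sigma^2)=U_u(q).$$
Since $f$ is bounded, $y_2\le0$. Therefore $U_u$ is unchanged if we allow variance at most $\sigma^2$. The enlarged set is convex and weakly compact.

Let $q>0$ be optimal. By the minimax theorem, there is a worst case $F^*$ for $q$ in the enlarged set, against which $q$ is optimal on $[0,q]$. On the support of $F^*$ we have $f=g$, and hence $f'_+\ge g'$. The left derivative in the order is nonnegative, which means
$$r\,E[f'_+(D)]\le f'_-(q)\,P(D\ge q). \tag{13}$$

Since $f'_+>0$ on $[0,q)$, there is a support point $x_2\ge q$. As $g\le f\le f(q)=g(x_2)$ and $g(0)<f(q)$, we must have
$$g(x)=f(q)-\alpha(x-x_2)^2,\qquad\alpha>0 .$$
Thus $x_2$ is the only support point in $[q,\infty)$. Because $y_2<0$, the variance of $F^*$ is exactly $\sigma^2$.

Write $x_2=\mu+\sigma t$. From $E[D^2]\le x_2\mu$ we get $t\ge\sigma/\mu$. Cantelli's inequality gives $P(D\ge q)\le1/(1+t^2)$, and we also have $E[f'_+(D)]\ge E[g'(D)]=2\alpha\sigma t$. By concavity of $f$,
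$$f'_-(q)(q-x)\le f(q)-f(x)\le\alpha(x_2-x)^2\qquad(0\le x\le q). \tag{14}$$
In particular $x_2>q$, because $f'_-(q)>0$.

Suppose first that $2q\ge x_2$. Taking $x=2q-x_2$ in (14) gives $f'_-(q)\le4\alpha(x_2-q)$. Then (13) yields
$$2r\alpha\sigma t\le\frac{4\alpha(x_2-q)}{1+t^2}.$$
That is, $q\le Q(t)\le Q(t^*)$.

Suppose now that $2q<x_2$. At a support point $x\in(0,q)$, the concave function $f$ would be differentiable with slope $g'(x)$. This would give
$$\alpha(x_2-x)^2=f(q)-f(x)\le2\alpha(x_2-x)(q-x),$$
and so $x\le2q-x_2<0$, which is impossible. Hence the support is $\{0,x_2\}$ and $x_2=\mu+\sigma^2/\mu$. Since $\sqrt r<\mu/\sigma$,
$$q<\frac{x_2}2\le\frac{(\mu-\sigma\sqrt r)+(\mu+\sigma/\sqrt r)}2=q^S<Q(t^*).$$

*Attainment.* Let $t\in[\sigma/\mu,1/\sqrt r)$, and define
$$x_0=\mu-\sigma/t,\qquad x_2=\mu+\sigma t,\qquad x_1=x_2-r\sigma t(1+t^2).$$
Then $0\le x_0<x_1<x_2$, and
$$q:=\frac{x_1+x_2}2=Q(t),\qquad\lambda:=\frac{x_2-x_0}{x_2-x_1}=\frac1{rt^2}.$$
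Put $\bar x=(x_0+x_1)/2$ and $w=\bar x-kq$. In the original units, the target is $(p-s)w$. For the utility $u_\lambda(\cdot-w)$,
$$f(x)=\min\{\lambda(x-\bar x),\ x-\bar x,\ q-\bar x\}.$$
These three lines are the tangents at $x_0,x_1,x_2$ to
$$g(x)=q-\bar x-\frac{(x-x_2)^2}{2(x_2-x_1)}.$$

Let $F^*$ put mass $t^2/(1+t^2)$ at $x_0$ and mass $1/(1+t^2)$ at $x_2$. It has the required moments, and it is a worst case because $g\le f$ with equality on its support. Under $F^*$, the expected utility is concave in the order. Near $q$ its slope is
$$\frac{1-k-k\lambda t^2}{1+t^2}=0 .$$
Hence $(q,F^*)$ is a saddle point, and $q$ is optimal.

Finally, let $t>\sigma/\mu$, so that $x_0>0$. If the optimal order were not unique, concavity would give an optimal $\tilde q\ne q$ arbitrarily close to $q$, and $F^*$ would be a worst case for it. Its dual quadratic would be tangent to the corresponding function $\tilde f$ at $x_0$ and $x_2$, with slopes $\lambda$ and $0$. This forces
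$$\tilde f(x_2)-\tilde f(x_0)=\frac{\lambda(x_2-x_0)}2 .$$
The left side is strictly increasing in $\tilde q$ near $q$, and equality holds at $q$. This contradiction proves uniqueness. □
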